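# Sparse Concave Fusion for Massive Data: Linearly Many Pairs Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion estimators penalize the Euclidean distances between all pairs of $M$ unit parameters. We prove that, for arbitrary nonnegative pair weights, $O(M/\varepsilon^2)$ reweighted pairs reproduce every MCP and every SCAD penalty (with $\gamma\ge2$) within a factor $1\pm\varepsilon$. One set of pairs serves all parameter values, tuning parameters and dimensions. This size is optimal for the all-pairs penalty when $\varepsilon\ge M^{-1/2}$. For the class of all concave penalties, $O(M/\varepsilon^3)$ pairs suffice. Both are existence results, and random sampling gives an explicit construction with $O(M\varepsilon^{-2}\log M)$ pairs. For subgroups of size proportional to $M$, sampling also preserves exactly any fused minimizer whose groups are separated beyond the flat point of the penalty and which is stable under a small reweighting.

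## Comparing every pair is the bottleneck of fusion methods

**Example 1 (A large health network).** A network of $10^5$ clinics has about $5\times10^9$ pairs. The usual ADMM algorithm stores and updates a vector for each pair, however well each clinic has summarized its records.

Cheng (2016) combines unit-level confidence distributions (CDs) with the concave fusion penalty of Ma and Huang (2017), and closes with the problem of its quadratic cost. We ask whether the same objective can be carried by a sparse set of pairs chosen before the responses are seen.

Earlier work falls into three groups.

- **Changing the penalty.** Ke, Fan and Wu (2015) and Stokell, Shah and Tibshirani (2021) order scalar coefficients and penalize nearby ones. This defines a different objective.
- **Graph sparsification.** Spielman and Srivastava (2011) and Batson, Spielman and Srivastava (2012) preserve sums of squared distances, with $O(M\varepsilon^{-2}\log M)$ and $O(M\varepsilon^{-2})$ pairs respectively.
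  - This settles our question for scalar parameters, where concave penalties are mixtures of cut functions.
  - In general dimension it gives a constant-factor approximation, through the embeddings of Schoenberg (1938). Theorem 2.2 shows that it gives no error bound polynomial in the spectral accuracy.
- **Nonquadratic sums.** Jambulapati, Lee, Liu and Sidford (2023, 2024) treat sums of norms and of scalar losses. Their sizes carry logarithmic factors and scale with the number of variables, here $M$ times the dimension.

To our knowledge, no earlier result gives a $1\pm\varepsilon$ approximation of MCP or SCAD fusion with size linear in $M$ and free of the dimension.

**Outline.** Section 1 sets up the model, Section 2 states the results, Section 3 proves them, and Section 4 lists what remains open.

## 1 The Model

### Weighted Fusion Objectives

In the two-layer heterogeneity model, unit $i$ follows
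$$y_i=x_i\beta+z_i\theta_i+z_iu_i+\epsilon_i,\qquad i=1,\dots,M.$$
Here $u_i$ is a random effect and $\theta_i\in\mathbb R^q$ is constant on each latent subgroup. For weights $w_e\ge0$ on the pairs $e=\{i,j\}$, put
$$Q_w(\beta,\Theta)=\ell(\beta,\Theta)+\mathrm{Pen}_w(\Theta),\qquad \mathrm{Pen}_w(\Theta)=\sum_{e=\{i,j\}}w_e\,p(\|\theta_i-\theta_j\|),$$
with the Euclidean norm. The CD fusion estimator takes $w\equiv1$ and a quadratic loss $\ell$. We use only $\ell\ge0$.

### Penalties and Sparsifiers

- A **concave penalty** is a nondecreasing concave function $p$ on $[0,\infty)$ with $p(0)=0$.
- It is **standard** in either of two cases.
  - Its derivative on $(0,\infty)$ exists and is convex. Examples are MCP, with $p'(t)=(\lambda-t/\gamma)_+$, and the $L_1$, bridge, logarithmic and $L_0$ penalties.
  - It is SCAD with $\gamma\ge2$, so that $p'(t)=\{(\gamma\lambda-t)_+-(\lambda-t)_+\}/(\gamma-1)$.
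- Weights $\tilde w\ge0$ supported within the support of $w$ form an **$\varepsilon$-sparsifier** for a class of penalties if
$$(1-\varepsilon)\mathrm{Pen}_w(\Theta)\le \mathrm{Pen}_{\tilde w}(\Theta)\le(1+\varepsilon)\mathrm{Pen}_w(\Theta)\tag{1}$$
for every $p$ in the class, every $q$ and every $\Theta$. Its **size** is the number of nonzero weights.

For $e=\{i,j\}$, let $b_e\in\mathbb R^M$ be the difference of the $i$th and $j$th basis vectors. Write $L_w=\sum_ew_eb_eb_e^\top$. The leverages $\tau_e=w_eb_e^\top L_w^+b_e$ sum to at most $M-1$.

Throughout, $M\ge2$ and $\varepsilon,\delta\in(0,1/2]$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Theoretical Properties

### Sparsifiers of Linear Size

**Theorem 2.1 (Linearly many pairs).** *Let $w\ge0$ be arbitrary.*

1. *There is an $\varepsilon$-sparsifier of size at most $CM/\varepsilon^2$ for the standard penalties.*
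2. *There is an $\varepsilon$-sparsifier of size at most $CM/\varepsilon^3$ for all concave penalties.*
3. *If $w\equiv1$ and $\tilde w\ge0$ satisfies (1) for all $\Theta$, for even one nonzero concave penalty and one $q$, then its size is at least $c\min\{M^2,M/\varepsilon^2\}$.*

**Theorem 2.2 (Spectral approximation is not enough).** *For every $\nu>0$ there are a dimension $q$ and an MCP with the following property. For arbitrarily small $\eta>0$ there are $M$, $\Theta$ and $\tilde w\ge0$ such that, with $w\equiv1$,*
$$(1-\eta)L_w\preceq L_{\tilde w}\preceq(1+\eta)L_w\qquad\text{and}\qquad \mathrm{Pen}_{\tilde w}(\Theta)>(1+\eta^\nu)\mathrm{Pen}_w(\Theta).$$

Remarks on Theorem 2.1:

- The sparsifier depends only on $w$ and $\varepsilon$. For $w\equiv1$, one graph serves every data set and the whole solution path.
- By (1) and $\ell\ge0$, any global minimizer of $Q_{\tilde w}$ minimizes $Q_w$ up to the factor $(1+\varepsilon)/(1-\varepsilon)$.

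### A Construction by Sampling

Keep each pair independently with probability $\pi_e$. Let $\xi_e$ indicate that $e$ is kept, and set $\tilde w_e=w_e\xi_e/\pi_e$ when $w_e>0$.

**Theorem 2.3 (Leverage sampling).** *If $\pi_e\ge\min\{1,C\varepsilon^{-2}\tau_e\log(M/\delta)\}$ for all $e$, then with probability at least $1-\delta$, $\tilde w$ is an $\varepsilon$-sparsifier for all concave penalties.*

At the smallest allowed probabilities, the expected size is at most $CM\varepsilon^{-2}\log(M/\delta)$. For $w\equiv1$ we have $\tau_e=2/M$, so the pairs are sampled uniformly.

### Oracle Properties

Fix a partition $\mathcal G_1,\dots,\mathcal G_S$ of the units, independent of the sampling. Let $M_s=|\mathcal G_s|$ and $\kappa=M/\min_sM_s$. Let $w^\varepsilon$ equal $1-\varepsilon$ within subgroups and $1+\varepsilon$ between them.

**Theorem 2.4 (Exact transfer of minimizers).** *Sample from $w\equiv1$ with a common probability*
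$$\pi\ge\min\{1,\,C\kappa^3\varepsilon^{-2}M^{-1}\log(M/\delta)\}.$$
*With probability at least $1-\delta$, the following holds simultaneously for*

- *every concave penalty that is constant on some $[a,\infty)$, and*
- *every $\Theta^0$ that is constant on subgroups, with different subgroups at distance at least $a$.*

*For all $\beta,\beta^0,\Theta$,*
$$Q_{\tilde w}(\beta,\Theta)-Q_{\tilde w}(\beta^0,\Theta^0)\ \ge\ Q_{w^\varepsilon}(\beta,\Theta)-Q_{w^\varepsilon}(\beta^0,\Theta^0).$$

Remarks on Theorem 2.4:

- Suppose the oracle estimator has these gaps and is the unique global minimizer of $Q_{w^\varepsilon}$. Then it is the unique global minimizer of both the all-pairs and the sparse objective, so the two estimators are equal.
- If the gaps exceed $a$, the between-group weights play no role near $\Theta^0$. A local oracle property for the all-pairs penalty $(1-\varepsilon)p$ therefore passes to the sparse objective. If $p$ is an MCP, so is $(1-\varepsilon)p$.
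- The theorem transfers an oracle property and does not establish one.

## 3 Proofs

The main step, Lemma 3.3, bounds the complexity of arbitrary *sums* of fusion penalties. Lemma 3.4 turns that bound into the deletion of a constant fraction of the pairs.

### 3.1 Preliminaries

Operations on vectors are coordinatewise. For bounded $T\subset\mathbb R^m$, let $\omega(T)=\mathsf E\sup_{t\in T}\langle g,t\rangle$ with $g$ standard normal. We use these standard facts (Artstein-Avidan, Giannopoulos and Milman, 2015; Vershynin, 2018).

- **(W1)** $\omega$ is unchanged by reflection and by taking closed convex hulls. It is subadditive under sums and integrals.
- **(W2, Sudakov–Fernique)** If each $\Phi_e$ is $L$-Lipschitz, any set of vectors $(\Phi_e(t_e,t'_e))_e$ with $t\in T$, $t'\in T'$ has width at most $L\{\omega(T)+\omega(T')\}$.
- **(W3, Dudley)** The indicator vectors of a class of VC dimension $V$ on $m$ points have width at most $C\sqrt{Vm}$.
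- **(W4, Urysohn)** $\mathrm{vol}(T)^{1/m}\le C\omega(T)/m$ for convex $T$.
- **(W5, Rogers–Shephard and Bourgain–Milman)** $\mathrm{vol}(V-V)\le4^m\mathrm{vol}(V)$ for convex bodies $V$. Also $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\ge(c/m)^m$ for symmetric convex bodies $K$.

**Reduction to two penalties.** Put $p_l(t)=1-(1-t)_+^l$ for $l=1,2$. Property (1) is preserved by rescaling the argument of $p$, by nonnegative combinations and by pointwise limits.

- On finitely many points, a concave penalty agrees with a nonnegative combination of functions $p_1(t/a)$, by linear interpolation. So $p_1$ suffices for all concave penalties.
- A convex, nonincreasing, nonnegative derivative is a constant plus a mixture of functions $(a-t)_+$. Moreover $t$ and $1\{t>0\}$ are limits of multiples of $p_2(t/a)$. So $p_2$ suffices for penalties with convex derivative.
- SCAD is a difference $p^+-p^-$ of two MCPs with $p^-\le p^+/\gamma$. For $\gamma\ge2$ this gives $p^++p^-\le3p$. So $p_2$ at accuracy $\varepsilon/3$ suffices for SCAD.

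Let $\mathcal Q=\{(b_e^\top Xb_e)_e:X\succeq0\}$ be the closed convex cone of squared Euclidean distances. It contains the cuts $\chi_A$, where $\chi_A(e)=1$ if $A$ separates the pair $e$ and $\chi_A(e)=0$ otherwise. For a configuration with distances $D=(D_e)$, define
$$d=1-\exp(-D),\qquad d'=1-\exp(-2D),\qquad r=\{1+\exp(-D)\}^2\in[1,4].$$
Then $d'^2=rd^2$.

**Lemma 3.1.** *The vectors $d^2$ and $d'^2$ lie in $\mathcal Q$. The vectors $d$ and $d'$ are nonnegative combinations of cuts, so they also lie in $\mathcal Q$.*

*Proof.* The Gaussian kernel is positive definite, so $1-\exp(-sD^2)\in\mathcal Q$ for $s>0$. Use $d^2=2d-d'$ and the Laplace transform of the Lévy density:
$$d^2=\frac1{\sqrt\pi}\int_0^\infty\{1-\exp(-sD^2)\}\,s^{-3/2}\Big\{\exp\Big(-\frac1{4s}\Big)-\exp\Big(-\frac1s\Big)\Big\}\,ds.$$
The mixing density is nonnegative, so $d^2\in\mathcal Q$. Thus $d$ is a Euclidean distance. Projecting on a Gaussian direction and integrating over thresholds writes it as a combination of cuts. For $d'$, double the configuration. ∎

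Since $d=2-\sqrt r$ and $D=-\log(\sqrt r-1)$, we can write
$$p_l(D)=d\,\psi_l(r).\tag{2}$$
The function $\psi_l$ satisfies $1\le\psi_l\le C$. It is smooth on $[1,r_0]$ and on $[r_0,4]$, where $r_0$ corresponds to $D=1$. At $r_0$, $\psi_1$ is continuous and $\psi_2$ is continuously differentiable.

Apply Taylor's formula, and note that the functions $(t-r)^2$, $t=5,6,7$, span the quadratics in $r$. This gives a constant $b$ and finite signed measures $\mu_l$ on $[1,7]$ with
$$\psi_2(r)=\int(t-r)_+^2\,\mu_2(dt),\qquad \psi_1(r)=b(r_0-r)_++\int(t-r)_+^2\,\mu_1(dt).\tag{3}$$

### 3.2 The Width of Sums of Penalties

**Lemma 3.2.** *Fix $a_1,\dots,a_m\in\mathbb R^N$. Consider the vectors in $[0,4]^m$ of the form $t_e=a_e^\top Ba_e/a_e^\top Aa_e$, with $A,B\succeq0$ and positive denominators. This set has width at most $C\sqrt{Nm}$.*

*Proof.* For independent $v\sim\mathcal N(0,A)$ and $v'\sim\mathcal N(0,B)$,
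$$P(|a_e^\top v'|>|a_e^\top v|)=\tfrac2\pi\arctan\sqrt{t_e}.$$
Each set $\{a:|a^\top v'|>|a^\top v|\}$ is a union of two intersections of two half-spaces. These sets therefore form a class of VC dimension $O(N)$. By (W1) and (W3), the vectors $\frac2\pi\arctan\sqrt t$ have width at most $C\sqrt{Nm}$. The inverse transformation is Lipschitz on the relevant interval, so (W2) finishes the proof. ∎

For a convex cone $\mathcal C\subset[0,\infty)^m$ and $h\in(0,\infty)^m$, write
$$T_h(\mathcal C)=\{f/h:\ f\in\mathcal C,\ f\le h\}.$$

**Lemma 3.3.** *Fix $m\ge M$ pairs. Let $\mathcal C_l$ be the convex cone generated by the vectors $p_l(D)$ on these pairs, over all configurations in all dimensions. For every $h$,*
$$\omega(T_h(\mathcal C_2))\le Cm(M/m)^{1/2},\qquad \omega(T_h(\mathcal C_1))\le Cm(M/m)^{1/3}.$$

*Proof.* Let $f=\sum_kc_kp_l(D_k)\le h$ be a finite sum with $c_k\ge0$. Such vectors with all $f_e>0$ are dense, so we consider only those. Let $d_k,d_k',r_k$ belong to configuration $k$, with $c_k$ absorbed into $d_k$ and $d'_k$. Put $\bar d=\sum_kd_k$. Let $\Lambda_e$ be the probability measure with mass $d_{k,e}/\bar d_e$ at $r_{k,e}$. By (2),
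$$\frac{f_e}{h_e}=\frac{\bar d_e}{h_e}\int\psi_l\,d\Lambda_e.\tag{4}$$
All widths below are taken as $f$ and its representation vary.

*Step 1: the first factor.* We have $\bar d\in\mathcal Q$ and $\bar d\le f\le h$. Lemma 3.2 with $a_e=(b_e,\sqrt{h_e})\in\mathbb R^{M+1}$ shows that the vectors $\bar d/h$ have width at most $C\sqrt{Mm}$. Both factors in (4) are bounded. By (W2), it remains to bound the width of the second factor.

*Step 2: merging the configurations.* Let $\zeta_k$ be independent copies of $Z^{-2}$, where $Z$ is standard normal. This law is $1/2$-stable: for $s_k\ge0$, the sum $\sum_ks_k\zeta_k$ has the law of $(\sum_k\sqrt{s_k})^2\zeta_1$. Consequently
$$\mathsf E\log\sum_ks_k\zeta_k=2\log\sum_k\sqrt{s_k}+\mathsf E\log\zeta_1.\tag{5}$$
Using the same $\zeta_k$ for all pairs, define
$$R_e=\frac{\sum_k\zeta_kd_{k,e}'^2}{\sum_k\zeta_kd_{k,e}^2}\in[1,4].$$
By Lemma 3.1, numerator and denominator lie in $\mathcal Q$. Hence every realization of $R$ lies in the set of Lemma 3.2 with $a_e=b_e$, however many configurations were summed.

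For real $z>4$, apply (5) with $s_k=d_{k,e}^2(z-r_{k,e})$ and with $s_k=d_{k,e}^2$, and subtract. This gives
$$G_e(z):=\int\sqrt{z-r}\ \Lambda_e(dr)=\exp\Big\{\tfrac12\,\mathsf E\log(z-R_e)\Big\}.\tag{6}$$
With principal branches, both sides are analytic off $(-\infty,4]$. So (6) also holds for $\operatorname{Im}z>0$.

Let $|z|\le7$. The map $r\mapsto\log(z-r)$ is Lipschitz on $[1,4]$ with constant $1/\mathrm{dist}(z,[1,4])$. Expectation does not increase width, and the exponential is Lipschitz on any left half-plane. Therefore
$$\omega(\operatorname{Re}G(z))+\omega(\operatorname{Im}G(z))\le\frac{C\sqrt{Mm}}{\mathrm{dist}(z,[1,4])}.\tag{7}$$

*Step 3: recovering the penalty.* For $t\in[1,7]$ and $l=1,2$, the beta integral gives
$$(t-r)_+^l=C_l\int_0^t(x-r)_+^{1/2}(t-x)^{l-3/2}\,dx,$$
with $C_l$ depending only on $l$. The function $G_e$ extends continuously to the closed upper half-plane, and $\operatorname{Re}G_e(x)=\int(x-r)_+^{1/2}\Lambda_e(dr)$ for real $x$. Let $\Gamma_t$ be the polygonal path $0\to(1+\mathrm i)t/2\to t$. Cauchy's theorem gives
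$$\int(t-r)_+^l\,\Lambda_e(dr)=C_l\operatorname{Re}\int_{\Gamma_t}G_e(z)(t-z)^{l-3/2}\,dz.\tag{8}$$
On $\Gamma_t$ we have $|z|\le7$ and $\mathrm{dist}(z,[1,4])\ge c|t-z|$.

For $l=2$, (7) bounds the width of (8) by
$$C\sqrt{Mm}\int_{\Gamma_t}|t-z|^{-1/2}\,|dz|\le C\sqrt{Mm}.$$
Together with (3), this proves the first claim.

For $l=1$ and $t=r_0$, put $\sigma=(M/m)^{1/3}\le1$. On the last portion of $\Gamma_t$, of length $\sigma$, replace $G_e(z)$ by its value at the start of that portion. The square root is $1/2$-Hölder on the closed upper half-plane, so each coordinate of (8) changes by at most $C\sigma$. By (7), the modified integral has width at most $C\sqrt{Mm/\sigma}$. The total width is at most
$$C\sigma m+C\sqrt{Mm/\sigma}\le Cm(M/m)^{1/3}.$$
Now (3) proves the second claim. ∎

Identity (6) is a known relation of Markov–Krein type for stable weights (see Tsilevich, Vershik and Yor, 2001). Merging many terms by stable weights is the idea behind the sketches of Indyk (2006).

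### 3.3 From Width to Sparsity

Sparsification by repeated partial coloring follows Reis and Rothvoss (2020). The linear-programming argument below is that of Eldan and Singh (2018). We also recall a recent preprint of Reis and Rothvoss that obtains linear-size $\ell_1$ sparsifiers from a volume estimate. We have not compared it with the next lemma, and we claim no priority for convex penalties.

**Lemma 3.4.** *Let $\mathcal C\subset[0,\infty)^m$ be a convex cone, with $m$ larger than an absolute constant. Suppose $\eta>0$ and $\omega(T_h(\mathcal C))\le\eta m$ for every $h$. Then some $x\in[-1,1]^m$ has at least $cm$ coordinates equal to $-1$ and satisfies*
$$|\langle x,f\rangle|\le C\eta\|f\|_1\qquad\text{for all } f\in\mathcal C.$$

*Proof.* Let $B_1$ be the unit $\ell_1$ ball. Put $P=\mathcal C\cap B_1$ and
$$K=\{x\in[-1,1]^m:\ |\langle x,f\rangle|\le\eta\text{ for all }f\in P\}.$$

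*Step 1: $K$ has large volume.* Let $V=B_1+P/\eta$. The polar $K^\circ$ is the closed convex hull of $B_1$ and $\pm P/\eta$, so it lies in the closure of $V-V$.

Given $y+f/\eta\in V$ with $y\in B_1$ and $f\in P$, set
$$h_e=m^{-1}\big(1+\lfloor m(|y_e|+f_e)\rfloor\big).$$
Then $\sum_eh_e\le3$. Hence there are at most $\binom{3m}{m}\le8^m$ possible vectors $h$, and each has $\prod_eh_e\le(3/m)^m$. Moreover
$$y+f/\eta\in\mathrm{diag}(h)\big([-1,1]^m+T_h(\mathcal C)/\eta\big).$$
The set in parentheses has width at most $2m$, so its volume is at most $C^m$ by (W4). Thus $\mathrm{vol}(V)\le(C/m)^m$. By (W5), $\mathrm{vol}(K)\ge c^m$.

*Step 2: finding $x$.* For $|I|\le m/2$, let $K_I=K\cap\{x_I=0\}$. Among parallel sections of a symmetric convex body, the central one is largest. So $K_I$ has $(m-|I|)$-dimensional volume at least $2^{-|I|}\mathrm{vol}(K)$. By (W4), $\omega(K_I)\ge c_1m$ for an absolute constant $c_1>0$.

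The function $g\mapsto\sup_{x\in K_I}\langle g,x\rangle$ is $\sqrt m$-Lipschitz. It is therefore below $c_1m/2$ with probability at most $\exp(-c_1^2m/8)$. Choose $c_2\le1/2$ so small that there are at most $\exp(c_1^2m/16)$ sets with $|I|\le c_2m$. Then some $g$ satisfies
$$\|g\|_1\le2m\qquad\text{and}\qquad\sup_{x\in K_I}\langle g,x\rangle\ge c_1m/2\quad\text{whenever }|I|\le c_2m.$$

Let $x$ maximize $\langle g,\cdot\rangle$ over $(6/c_1)K\cap[-1,1]^m$, and let $I=\{e:|x_e|=1\}$. Suppose $|I|\le c_2m$. Then some $y\in(6/c_1)K_I$ has $\langle g,y\rangle\ge3m>\langle g,x\rangle$. A small step from $x$ toward $y$ is feasible and improves the objective, a contradiction.

Hence $|I|>c_2m$, and one of $\pm x$ has the required properties. ∎

### 3.4 Proof of Theorem 2.1

*Parts 1 and 2.* Take $(l,\alpha)=(2,2)$ for part 1 and $(l,\alpha)=(1,3)$ for part 2. Suppose the current weights $w$ have size $m>C_0M\varepsilon^{-\alpha}$, with $C_0$ a large constant.

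On the support of $w$, consider the cone $w\,\mathcal C_l$. Since $T_h(w\,\mathcal C_l)=T_{h/w}(\mathcal C_l)$, Lemma 3.3 verifies the hypothesis of Lemma 3.4 with $\eta=C(M/m)^{1/\alpha}$. Replace $w$ by $w(1+x)$. The weights stay nonnegative and the size falls by a constant fraction. Every sum $\sum_ew_ep_l(D_e)$ changes by a factor within $1\pm C(M/m)^{1/\alpha}$.

Repeat until the size is at most $C_0M\varepsilon^{-\alpha}$. The sizes decrease geometrically, so the relative errors sum to at most $CC_0^{-1/\alpha}\varepsilon$. For large $C_0$, the cumulative factor is within $1\pm\varepsilon/3$. The reduction in Section 3.1 completes the proof.

*Part 3.* Let $m$ be the size of $\tilde w$, and put $U_{ij}=\tilde w_{ij}-1$ for $i\ne j$. Two-valued configurations show that $\tilde w$ preserves every cut within $1\pm\varepsilon$. The weight between disjoint sets $A,B$ is half of $\mathrm{cut}(A)+\mathrm{cut}(B)-\mathrm{cut}(A\cup B)$. It follows that
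$$\Big|\sum_{i\ne j}U_{ij}y_ix_j\Big|\le2\varepsilon M^2$$
for all $x,y\in\{0,\pm1\}^M$ with disjoint supports.

Let the $x_j$ be independent, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Take $y_i=1\{x_i=0\}\operatorname{sgn}\sum_{j\ne i}U_{ij}x_j$. Khintchine's inequality gives $\sum_i\|U_{i\cdot}\|_2\le C\varepsilon M^2$.

We may assume $m\le M(M-1)/16$. At least half of the units have at most $4m/M\le(M-1)/4$ retained neighbors, and every unit has weighted degree at least $(M-1)/2$. For those units, Cauchy–Schwarz over the retained neighbors gives $\|U_{i\cdot}\|_2\ge cM\sqrt{M/m}$. Hence $m\ge cM/\varepsilon^2$. ∎

### 3.5 Proof of Theorem 2.2

Fix an integer $n\ge10$ with $n\nu>12$. For $x$ in the torus $(\mathbb R/2\pi\mathbb Z)^n$, put $\theta(x)=(\cos x_j,\sin x_j)_{j\le n}\in\mathbb R^{2n}$. Then
$$\|\theta(x)-\theta(y)\|^2=F(x-y),\qquad F(x)=\sum_j(2-2\cos x_j).$$

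By van der Corput's lemma in each coordinate, all Fourier coefficients of $\exp(\mathrm ikF)$ have modulus at most $(Ck^{-1/3})^n$ for real $k\ge1$. In particular, under the uniform measure $F$ has a $C^2$ density $\varrho$.

Choose $a>0$ with $\varrho(a^2)>0$, and take the MCP $p(t)=p_2(t/a)$. The function $s\mapsto p(\sqrt s)\varrho(s)$, extended by zero to $s<0$, is continuous and compactly supported. It is not $C^2$ at $a^2$, so its Fourier transform is not $O(k^{-4})$. Thus there are arbitrarily large $k$, and phases $\phi$, with
$$\mathsf E\big[p(\sqrt F)\cos(kF+\phi)\big]\ge k^{-4}.$$

Let the units be a regular grid subgroup of the torus, and set $\tilde w_{xy}=1+\cos\{kF(x-y)+\phi\}$. The characters diagonalize both Laplacians. For a sufficiently fine grid, the spectral inequalities therefore hold with $\eta=3(Ck^{-1/3})^n$. Since $p\le1$, the relative excess of the penalty is at least $k^{-4}/2$. This exceeds $\eta^\nu$ for large $k$. ∎

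### 3.6 Proof of Theorem 2.3

We combine the matrix argument of Spielman and Srivastava with the contraction principle.

**Lemma 3.5.** *Let $\Phi:\mathbb R^2\to\mathbb R$ be 1-Lipschitz with $\Phi(0)=0$. Under the sampling of Theorem 2.3, with probability at least $1-\delta$,*
$$Z:=\sup\Big|\sum_e\Big(\frac{\xi_e}{\pi_e}-1\Big)\Phi(w_e\rho_e,w_e\rho'_e)\Big|\le\varepsilon.$$
*The supremum is over $\rho,\rho'\in\mathcal Q$ with $\langle w,\rho\rangle\le1$ and $\langle w,\rho'\rangle\le1$.*

*Proof.* Write $k=C\varepsilon^{-2}\log(M/\delta)$. Omit the pairs with $\pi_e=1$ or $w_e=0$, which contribute nothing. Put $Y_e=w_e(L_w^+)^{1/2}b_eb_e^\top(L_w^+)^{1/2}$. Then $\sum_eY_e\preceq I$ and $\|Y_e\|=\tau_e\le\pi_e/k$. Each admissible $\rho$ satisfies $w_e\rho_e=\mathrm{tr}(Y_eX)$ for some $X\succeq0$ with $\mathrm{tr}X\le1$.

Gaussian symmetrization, followed by (W2) conditionally on $\xi$, gives
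$$\mathsf EZ\le C\,\mathsf E\Big\|\sum_eg_e\frac{\xi_e}{\pi_e}Y_e\Big\|\le C\sqrt{\frac{\log M}{k}}\ \mathsf E\Big\|\sum_e\frac{\xi_e}{\pi_e}Y_e\Big\|^{1/2}\le C\sqrt{\frac{\log M}{k}}.$$
The last two steps use two bounds from Tropp (2015):

- $\mathsf E\|\sum g_eA_e\|\le\sqrt{2\log(2M)}\,\|\sum A_e^2\|^{1/2}$ for symmetric $M\times M$ matrices $A_e$;
- $\mathsf E\|\sum B_e\|\le2\|\sum\mathsf EB_e\|+k^{-1}\log M$ for independent $0\preceq B_e\preceq I/k$.

Each summand in $Z$ is at most $2/k$ in absolute value, and the variances sum to at most $4/k$. Talagrand's inequality (Klein and Rio, 2005) gives $Z\le2\mathsf EZ+C(\sqrt{t/k}+t/k)$ with probability at least $1-\exp(-t)$. Take $t=\log(1/\delta)$. ∎

By (2), $p_1(D)=\Phi(d,d')$ with $\Phi(x,y)=x\psi_1(y^2/x^2)$. This function is positively homogeneous and Lipschitz on the cone $0\le x\le y\le2x$, and it has a Lipschitz extension to the plane. Also $d,d'\in\mathcal Q$ and $d\le d'\le2p_1(D)$.

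Divide $d$ and $d'$ by $2\sum_ew_ep_1(D_e)$; if this sum vanishes there is nothing to prove. Lemma 3.5, applied at accuracy $c\varepsilon$, proves (1) for $p_1$. The reduction in Section 3.1 extends it to all concave penalties. ∎

### 3.7 Proof of Theorem 2.4

We may assume $\pi<1$. By interpolation with knots in $(0,a]$ and rescaling, it suffices to treat $f=p_1(D)$ with $a=1$. Let $W_s$ be the sum of $f_e$ within $\mathcal G_s$. Let $B_{st}$ be the sum of $1-f_e$ between $\mathcal G_s$ and $\mathcal G_t$. Write $W,B$ for the totals and $\tilde W,\tilde B$ for their $\tilde w$-weighted versions. We must show
$$\tilde W-\tilde B\ge(1-\varepsilon)W-(1+\varepsilon)B.\tag{9}$$

*The good event.* Put $\varepsilon_1=c\varepsilon/\kappa$. In the complete graph on one subgroup, and in the complete bipartite graph on two, all leverages are at most $2\kappa/M$. Theorem 2.3 and Lemma 3.5 thus apply to these graphs at accuracy $\varepsilon_1$. A union bound over polynomially many applications changes only the constant in $\pi$.

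Theorem 2.3 gives $\tilde W\ge(1-\varepsilon_1)W$. On each bipartite graph, apply Lemma 3.5 to
$$\Phi_y(x,x')=|y+x-x'|-|y|,$$
for $y$ in a grid of mesh $M^{-4}$ in $[-1,1]$. We have $|\Phi_y-\Phi_{y'}|\le2|y-y'|$, $\sum_e|\tilde w_e-1|\le M^3$ and $\varepsilon_1\ge1/M$. So the bound extends, at accuracy $C\varepsilon_1$, to all $y\in[-1,1]$. It extends to all real $y$ because $\Phi_y=\Phi_{\operatorname{sgn}y}$ when $|y|\ge1$ and $|x-x'|\le1$.

*Centering.* Fix $s\ne t$. Below, $i$ ranges over $\mathcal G_s$ and $j$ over $\mathcal G_t$. By averaging, there are $o\in\mathcal G_s$ and $o'\in\mathcal G_t$ with
$$H:=\sum_{i,j}(f_{io}+f_{jo'})\le2W_sM_t/M_s+2W_tM_s/M_t.$$
The triangle inequality for $f$ gives $M_sM_t(1-f_{oo'})\le B_{st}+H$.

For a set $A$, let $A^*$ consist of the units $i$ that $A$ separates from $o$ and the units $j$ that $A$ separates from $o'$. Then
$$\chi_A(ij)-\chi_A(oo')=\{1-2\chi_A(oo')\}\,\chi_{A^*}(ij).$$
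By Lemma 3.1, it follows that $d_{ij}-d_{oo'}=\rho_{ij}-\rho'_{ij}$ for some $\rho,\rho'\in\mathcal Q$ with $\rho_{ij}+\rho'_{ij}\le f_{io}+f_{jo'}$.

Now $f=\min\{-\log(1-d),1\}$. As a function of $d\in[0,1]$, this is a constant plus $\int|d-v|\,\mu(dv)$ for a fixed finite signed measure $\mu$. Hence, if $H>0$,
$$f_{ij}-f_{oo'}=H\int\Phi_{(d_{oo'}-v)/H}\big(\rho_{ij}/H,\ \rho'_{ij}/H\big)\,\mu(dv).$$
On the good event this gives
$$\Big|\sum_{i,j}(\tilde w_{ij}-1)(f_{ij}-f_{oo'})\Big|\le C\varepsilon_1H,$$
which is trivial if $H=0$.

*Conclusion.* Applying the bound for $\Phi_1$ to the normalized cut between the two subgroups gives $|\sum_{i,j}(\tilde w_{ij}-1)|\le C\varepsilon_1M_sM_t$. Combining the estimates,
$$|\tilde B_{st}-B_{st}|\le C\varepsilon_1(B_{st}+H).$$
The quantities $H$ sum over $s<t$ to at most $2\kappa W$. So $|\tilde B-B|\le C\varepsilon_1(B+\kappa W)$, and (9) follows when the constant in $\varepsilon_1$ is small. ∎

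## 4 Discussion

- For all-pairs MCP and SCAD ($\gamma\ge2$), the number of pairs needed for accuracy $\varepsilon$ has exact order $\min\{M^2,M/\varepsilon^2\}$, in every dimension.
- The proof of Theorem 2.1 gives no polynomial-time construction. The explicit construction costs a factor $\log M$. We have not tracked constants or run simulations.
- For penalties with a corner, such as truncated $L_1$, our best size is $CM\varepsilon^{-2}\min\{\varepsilon^{-1},\log M\}$. We do not know whether the last factor can be removed.
- The sparse objective is still nonconvex. These results reduce the cost of storing and evaluating the penalty. They do not guarantee that ADMM finds a global minimizer.

## Selected References

Artstein-Avidan, S., Giannopoulos, A. and Milman, V. (2015) *Asymptotic Geometric Analysis, Part I*. AMS.

Batson, J., Spielman, D. and Srivastava, N. (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, **41**.

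Cheng, C.-W. (2016) Two-layer heterogeneity model for massive data. Talk on joint work with G. Cheng.

Eldan, R. and Singh, M. (2018) Efficient algorithms for discrepancy minimization in convex sets. *Random Structures Algorithms*, **53**.

Indyk, P. (2006) Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, **53**.

Jambulapati, A., Lee, J., Liu, Y. and Sidford, A. (2023) Sparsifying sums of norms. arXiv:2305.09049.

Jambulapati, A., Lee, J., Liu, Y. and Sidford, A. (2024) Sparsifying generalized linear models. *STOC*.

Ke, Z. T., Fan, J. and Wu, Y. (2015) Homogeneity pursuit. *J. Amer. Statist. Assoc.*, **110**.

Klein, T. and Rio, E. (2005) Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, **33**.

Ma, S. and Huang, J. (2017) A concave pairwise fusion approach to subgroup analysis. *J. Amer. Statist. Assoc.*, **112**.

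Reis, V. and Rothvoss, T. (2020) Linear size sparsifier and the geometry of the operator norm ball. *SODA*.

Schoenberg, I. J. (1938) Metric spaces and completely monotone functions. *Ann. of Math.*, **39**.

Spielman, D. and Srivastava, N. (2011) Graph sparsification by effective resistances. *SIAM J. Comput.*, **40**.

Stokell, B., Shah, R. and Tibshirani, R. (2021) Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. R. Stat. Soc. B*, **83**.

Tropp, J. (2015) An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, **8**.

Tsilevich, N., Vershik, A. and Yor, M. (2001) An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.*, **185**.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.
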